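# The Communication Cost of the Inner-Level Function in Decentralized Stochastic Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several distributed methods for compositional problems exchange estimates of the inner-level function along with the model, and Gao (2023) argued that linear speedup depends on this exchange. We determine when it is necessary and how much of it is needed. Suppose that $K\le\epsilon^{-2}$ workers must reach an $\epsilon$-stationary point in $O(1/(K\epsilon^4))$ sampling rounds. With identically distributed data, the optimal number of bits per worker and per inner coordinate has three phases, up to logarithmic factors. It is zero for $K\le 1/\epsilon$, of order $K$ for $1/\epsilon\ll K\le\epsilon^{-3/2}$, and of order $K^{1/3}/\epsilon$ beyond that. If the workers' inner Jacobians differ by $\delta\gg\epsilon^2$, the cost grows by an additive term of order $\delta/\epsilon^2$. The lower bounds hold in high dimension for all randomized oracle algorithms, whatever their messages contain. A matching algorithm runs on any connected graph and never transmits a Jacobian.

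## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^{d_1}}\ \Phi(x),\qquad \Phi(x)=\max_{y\in\mathbb R^{d_2}}\frac1K\sum_{k=1}^K f_k(g(x),y),\qquad g=\frac1K\sum_{k=1}^K g_k .
\tag{1.1}
$$

Worker $k$ can sample an inner-level function $g_k(x)=\mathbb E[g_k(x;\xi)]\in\mathbb R^{d_0}$ and an outer-level function $f_k=\mathbb E[f_k(\cdot,\cdot;\zeta)]$. Examples include compositional AUROC maximization [2, 3] and distributionally robust learning [4]. The inner dimension $d_0$ can be much larger than the model dimension, for instance when $g$ is a matrix of second moments.

A noisy inner value biases the gradient of $f_k$, and averaging gradients across workers does not remove this bias. Gao [1] analyzed two decentralized methods that face this difficulty. The bound for D-SCGDAM-GP, which exchanges only the model, does not improve with $K$. D-SCGDAM-GT also exchanges the inner value in every iteration, and its stated complexity is $O(1/(K\epsilon^4))$. From these bounds and an ablation experiment, [1] concluded that communicating the inner-level function is necessary.

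The objective in [1] is written with $f_k(g_k(x),y)$. It equals (1.1) when the $g_k$ coincide, which models the randomly distributed data in that paper's experiments. When they differ, averaging inner values estimates $g$ rather than $g_k$, so the objective served by the exchange is (1.1), as formulated in [3].

Comparing two upper bounds does not establish necessity. We therefore ask: *must every algorithm with linear speedup communicate the inner-level function, and if so, how often?*

### 1.1 Our Contributions

We measure inner-level communication by the coefficient of $d_0$ in the number of bits per worker. This measure makes no assumption about the content of a message.

- **A lower bound for all protocols.** Even with identical data and any number of workers, an algorithm that sends $o(d_0)$ bits needs $\Omega(\epsilon^{-3})$ rounds. A speedup by a factor $S\gg1/\epsilon$ costs $\Omega(d_0S\min\{S,S^{1/3}/\epsilon\})$ bits in total (Theorem 1). This proves the thesis of [1] for large networks.

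- **A matching algorithm.** Our workers extrapolate the inner value locally and exchange it rarely (Theorem 2). With a common inner function and $K\le1/\epsilon$, they achieve linear speedup without ever exchanging it. The thesis therefore fails for small networks.

- **The optimal cost.** The two theorems give the following table, up to logarithmic factors. Here $\delta$ bounds $\|\nabla g_k-\nabla g\|$.

| Workers | Common inner function | Dissimilarity $\delta\gg\epsilon^2$ |
|---|---|---|
| $2\le K\le \epsilon^{-1}$ | $0$ | $\delta/\epsilon^2$ |
| $\epsilon^{-1}\ll K\le\epsilon^{-3/2}$ | $K$ | $\delta/\epsilon^2+K$ |
| $\epsilon^{-3/2}\le K\le\epsilon^{-2}$ | $K^{1/3}/\epsilon$ | $\delta/\epsilon^2+K^{1/3}/\epsilon$ |

With a common inner function, $\tilde O(\epsilon^{-5/3})$ exchanges always suffice. This is polynomially fewer than the $\epsilon^{-2}$ steps of noiseless gradient descent.

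## 2 Related Work

### 2.1 Stochastic and Distributed Compositional Optimization

Moving averages of the inner value go back to Wang, Fang and Liu [5]. Among distributed methods with stated linear speedup, those of [1] and [4] exchange the inner value $O(1/(K\epsilon^4))$ times, and that of [3] does so $O(\epsilon^{-3})$ times. Ordinary minibatching reduces the count to $O(\epsilon^{-2})$.

Several ingredients of our algorithm are known. Jacobian corrections to the inner estimate appear in [6, 7], and evaluating a derivative at a random point of the step appears in [8]. Local linear models of $g$ underlie stochastic Gauss–Newton methods [9]. We also use normalized steps as in [10] and an anchor correction as in [11]. We combine them to postpone communication, and we show that the resulting schedule is optimal up to logarithms.

### 2.2 Lower Bounds for Distributed Optimization

Our instance builds on the randomly oriented chains of Carmon et al. [12]. The Bernoulli oracle, and the idea of a smooth indicator of the current link, come from Arjevani et al. [13], who proved the $\epsilon^{-4}$ single-machine bound.

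Bit lower bounds are known for distributed estimation [14] and convex optimization [15]. The closest nonconvex result we know is Tyurin's [16]. It shows that speedup on identical data requires $\tilde\Omega(d_1\epsilon^{-2})$ downloaded coordinates, for zero-respecting methods with random sparsification. That result concerns the model dimension. We know of no earlier lower bound in terms of the inner dimension.

## 3 Problem Setup

Matrix norms are operator norms, $f=\frac1K\sum_kf_k$, and $\nabla_gf_k$ is the gradient in the first argument. All oracles are unbiased. We normalize the usual constants to one. Rescaling $f$ and $g$ achieves this and changes $\epsilon,\delta,\mu$ by constant factors.

**Assumption 1.** The maps $\nabla f_k$ and $\nabla g_k$ are $1$-Lipschitz.

**Assumption 2.** At every point, $\mathbb E\|\nabla_gf_k(h,y;\zeta)\|^2\le1$ and $\mathbb E\|\nabla g_k(x;\xi)\|^2\le1$.

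**Assumption 3.** At every point, $g_k(x;\xi)$ and $\nabla_yf_k(h,y;\zeta)$ have mean squared error at most $1$.

**Assumption 4.** Each $f_k(h,\cdot)$ is $\mu$-strongly concave, with $\mu\in(0,1]$ fixed. The quantities $\Phi(0)-\inf\Phi$, $\|g_k(0)\|$ and $\|\nabla_yf_k(0,0)\|$ are at most $1$.

**Assumption 5.** The communication graph is connected, and $\|\nabla g_k(x)-\nabla g(x)\|\le\delta$ for all $k$ and $x$, where $\delta\in[0,2]$.

The value $\delta=2$ imposes no restriction, and the $f_k$ need not be similar. Like [3], we omit the bound on $\nabla_yf_k$ assumed in [1], which is incompatible with strong concavity on all of $\mathbb R^{d_2}$. An instance is *homogeneous* if all workers have the same oracles.

**Algorithms.** An algorithm runs for $T$ *rounds*, with unlimited local computation and shared randomness. Each round has two phases.

1. The workers exchange any finite number of messages along edges.
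2. Each worker chooses $x$ and $(h,y)$. It then receives $g_k(x;\xi)$, $\nabla g_k(x;\xi)$ and $\nabla f_k(h,y;\zeta)$ for fresh independent samples.

After a final communication phase, worker 1 outputs $\hat x$. The algorithm is *$\epsilon$-accurate* on an instance if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

A message is a self-delimiting binary string with one recipient, and it includes its sender and round number. A worker's actions depend only on the shared randomness, its own oracle replies and the strings it has received. The *bit cost* is the expected total length of all messages. *Linear speedup* means $T=O(1/(K\epsilon^4))$, in the usual range $K\le\epsilon^{-2}$.

## 4 Lower Bound

### 4.1 Instance Design

The instance is a chain of $M=mnR$ *blocks*. Every $m$ consecutive blocks form a *stage*, and every $n$ consecutive stages form a *room*. Each of the $N=nR$ stages has a secret *key*, which is a value of the inner function. An outer query can advance the chain only if it lies near the current key.

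**Blocks.** Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. The variables are $x=(x_1,\dots,x_M)\in(\mathbb R^q)^M$ and $s\in\mathbb R^n$.

Block $i$ lies in stage $j(i)=\lceil i/m\rceil$. Let $i'$ and $i''$ be the last blocks of its stage and of its room. Its length $\ell_i$ is the largest of $1,m,mn$ that divides $i$, so $\sum_i\ell_i\le3M$. Draw independent uniform unit vectors $v_i\in\mathbb R^q$ and put

$$
z_i=2\langle v_i,x_i\rangle-\|x_i\|,\qquad \gamma_i=1-\psi(z_i/\ell_i-3).
$$

Block $i$ is *finished* if $z_i\ge4\ell_i$. For $\ell\in\{1,m,mn\}$ and $1\le j\le M/\ell$, define

$$
E^\ell_j=\sum_{i=1}^j\gamma_{i\ell}^2,\qquad E_0^\ell=0,\qquad w^\ell_j=\psi(E^\ell_j)-\psi(E^\ell_{j-1}).
$$

These weights smoothly indicate the current block, stage and room.

**Inner function.** Let $\Theta=(\theta_1,\dots,\theta_N)\in\mathbb R^{d\times N}$ have independent $\mathcal N(0,1/d)$ entries. Its columns are the keys, and $\Theta_r$ denotes the $n$ columns of room $r$. Set

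$$
\sigma(s)=\Big(1-\psi\big(\tfrac{\|s\|}{mn}-2\big)\Big)s,\qquad
\omega(x,s)=\big(w_r^{mn}(x)\,\sigma(s)\big)_{r=1}^R\in\mathbb R^N .
$$

The inner oracle returns the value and Jacobian of

$$
G(x,s;\Xi)=\big(x,\ s,\ (\Theta/m+\Xi)\,\omega(x,s)\big).
\tag{4.1}
$$

We use two versions of $\Xi$.

- **Case (a), noise.** At each query, $\Xi$ is a fresh independent matrix distributed like $\Theta$.
- **Case (b), heterogeneity.** Here $R=1$, and worker $k$ always has $\Xi=\lambda_kZ$. The matrix $Z$ is one independent copy of $\Theta$. The numbers $\lambda_k$ satisfy $\sum_k\lambda_k=0$ and $1\le|\lambda_k|\le2$, which is possible for every $K\ge2$.

In both cases the global inner function is $G=G(\cdot\,;0)$.

**Outer function.** Let $[j]\in\{1,\dots,n\}$ be the position of stage $j$ in its room, and let $e_1,\dots,e_n$ be the standard basis. Define

$$
\rho(t)=\int_0^t\psi(t'-4)\,dt',\qquad
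\varphi_i(z)=\int_0^z\psi(t-1)\big(1-\psi(t/\ell_i-4)\big)\,dt,
$$

and $\chi(u)=1-\psi(8\|u\|-1)$ for $u\in\mathbb R^d$. Put

$$
\begin{aligned}
V_i&=\rho(\|x_i\|)-2\varphi_i(z_i),\\
\Pi&=m\sqrt{1+\big\|s/m-\textstyle\sum_jw_j^m\,e_{[j]}\big\|^2},\\
\Gamma_i&=\chi(u-\theta_{j(i)})+\psi(z_{i'}-2)+\psi(z_{i''}-2),\\
\Psi&=-\textstyle\sum_i w_i^1\,\Gamma_i\,\arctan\langle v_i,x_i\rangle .
\end{aligned}
$$

For a small absolute constant $\tau>0$ and $\zeta\sim\mathrm{Bernoulli}(p)$, let

$$
F(x,s,u;\zeta)=\sum_iV_i+\tau\Pi+\tau^2\frac{\zeta}{p}\Psi,\qquad F=\mathbb E\,F(\cdot\,;\zeta).
\tag{4.2}
$$

The term $V_i$ is flat near the origin and descends inside a hidden cone around $v_i$. The term $\Pi$ steers $s$ so that $G$ displays the current key. The term $\Psi$ then pushes $x_i$ toward the cone. The last two summands of $\Gamma_i$ prevent an algorithm from creating a stationary point by resetting an old block.

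### 4.2 Theoretical Analysis

Write $Q(S)=\min\{S,\ S^{1/3}/\epsilon\}$. Appendix A proves the following result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c$, $T\ge\epsilon^{-2}$ and $d_0,d_1\ge C\epsilon^{-2}\log(KT)$. Put $S=1/(T\epsilon^4)$. Consider any $T$-round algorithm on any graph, under Assumptions 1–5.*

*(a) Suppose that $S\ge C/\epsilon$ and that the algorithm is $\epsilon$-accurate on all homogeneous instances. Then its bit cost on one of them is at least $c\,d_0\,S\,Q(S)$.*

*(b) Suppose that $K\ge2$, that $\delta\ge C\epsilon^2$, and that the algorithm is $\epsilon$-accurate on all instances with dissimilarity at most $\delta$. Then its bit cost on one of them is at least $c\,d_0\,S\,\delta/\epsilon^2$.*

**Remark 1.** The number $S$ is the speedup over the single-machine complexity $\epsilon^{-4}$. Having more than $S$ workers does not lower either bound. Part (b) holds with exact inner oracles and a common outer function.

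**Corollary 1.** *Fix $\epsilon,K,T,d_1$ as in Theorem 1. If algorithms that are $\epsilon$-accurate on homogeneous instances have bit cost $o(d_0)$ as $d_0\to\infty$, then $T\ge\epsilon^{-3}/C$.*

**Remark 2.** The corollary covers every method that sends only models, model gradients or their momenta, with message count and precision independent of $d_0$. It includes such implementations of D-SCGDAM-GP and of the ablation D-SCGDAM-GT-M in [1].

### 4.3 Discussion

An informal calculation explains the exponents. Under linear speedup, the model travels a distance of about $1/\epsilon$, at a speed of $K\epsilon^3$ per round. Each worker needs $g(x)$ to accuracy $\epsilon$ along the way.

Integrating fresh Jacobian samples over a distance $l$ gives squared error $lK\epsilon^3$. This calls for an exchange whenever $l$ reaches $1/(K\epsilon)$, hence for $K$ exchanges. If that distance exceeds one, the worker's own value samples correct the error in time, and no exchange is needed.

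A worker can also average its Jacobian samples over a distance $l$. The drift is $l$ and the noise is $\sqrt{K\epsilon^3/l}$, so the best accuracy is $K^{1/3}\epsilon$. Extrapolation is then valid over a distance $K^{-1/3}$, which gives $K^{1/3}/\epsilon$ exchanges. The next section turns both calculations into an algorithm.

## 5 Lazy-Tracking-based Algorithm

### 5.1 Algorithmic Design: Extrapolating Between Exchanges

For vectors in $\mathbb R^D$, the operation $\mathrm{Avg}$ rounds each worker's vector to the grid $(\epsilon/\sqrt D)\mathbb Z^D$. It adds the integer vectors up a spanning tree and sends the sum back down. After $2(K-1)$ messages, all workers hold the same vector, which is within $\epsilon$ of the exact average.

Put $I=2\lceil\epsilon^{-2}\rceil$, $b=\lceil1/(K\epsilon^2)\rceil$ and $\beta=K^{-1/3}$. A hat on an oracle quantity denotes the mean of $b$ replies. Each occurrence uses a new independent batch.

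**Algorithm 1** (period $P$, option V or J)

*Initialization.* Set $x_0=0$. Let $h_{k,0}$ and $A_{k,0}$ be means of $\lceil\epsilon^{-2}\rceil$ samples of $g_k(x_0)$ and $\nabla g_k(x_0)$. Set $r_{k,0}=\mathrm{Avg}(h_{k,0})$. Obtain $y_0$ from $y=0$ by $I$ steps of $y\leftarrow y+\mathrm{Avg}(\hat\nabla_yf_k(r_{k,0},y))$.

For $t=0,\dots,I-1$, each worker $k$ does the following.

1. *Inner exchange, only if $P$ divides $t$.* Set
$$r_{k,t}=\mathrm{Avg}(h_{k,t}),\qquad (r^\circ,y^\circ)=(r_{k,t},y_t),\qquad s^\circ=\mathrm{Avg}\big(\hat\nabla_gf_k(r^\circ,y^\circ)\big).$$

2. *Gradient estimate.* Set
$$p_{k,t}=\hat\nabla_gf_k(r_{k,t},y_t)-\hat\nabla_gf_k(r^\circ,y^\circ)+s^\circ,\qquad q_t=\mathrm{Avg}\big(\hat\nabla g_k(x_t)^\top p_{k,t}\big).$$

3. *Model update.* Let $\Delta_t=-\epsilon q_t/\|q_t\|$, or $\Delta_t=0$ if $q_t=0$. Set
$$x_{t+1}=x_t+\Delta_t,\qquad y_{t+1}=y_t+\mathrm{Avg}\big(\hat\nabla_yf_k(r_{k,t},y_t)\big).$$

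4. *Private inner estimate.* Let $D_{k,t}$ be the mean of $b$ independent copies of $\nabla g_k(x_t+U\Delta_t;\xi)\Delta_t$, with $U$ uniform on $[0,1]$. Set
$$h_{k,t+1}=(1-\epsilon)(h_{k,t}+D_{k,t})+\epsilon\,\hat g_k(x_{t+1}).$$

5. *Extrapolation.* Under option V, set $r_{k,t+1}=r_{k,t}+h_{k,t+1}-h_{k,t}$. Under option J, set
$$r_{k,t+1}=r_{k,t}+A_{k,t}\Delta_t,\qquad A_{k,t+1}=(1-\beta)A_{k,t}+\beta\hat\nabla g_k(x_{t+1}).$$

*Output* $\hat x=x_t$, with $t$ uniform among the $I/2$ indices that have the smallest $\|q_t\|$.

The *silent* version skips Steps 1 and 5. It uses $r_{k,t}=h_{k,t}$ throughout, including initialization, and $p_{k,t}=\hat\nabla_gf_k(r_{k,t},y_t)$. It sends no inner-level vector.

Option V has the form of the tracker in [1], with synchronization only every $P$ steps. The correction in Step 2 handles heterogeneity at both levels, where the average of the products $\nabla g_k^\top\nabla_gf_k$ differs from the product of the averages. The matrix $A_{k,t}$ is needed only under option J and stays on its worker.

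### 5.2 Theoretical Analysis

Appendix B proves the next theorem. Its constants depend only on $\mu$.

**Theorem 2.** *Let Assumptions 1–5 hold, with $\epsilon\le1/2$ and $K\le\epsilon^{-2}$. Put $\Lambda=\log(ed_1)$. Run Algorithm 1 in one of the following ways, with $P=\lceil1/\nu\rceil$ in (ii)–(iv):*

- *(i) the silent version, if $K\le1/\epsilon$ and all $g_k$ coincide (here $\nu=0$);*
- *(ii) option V with $\nu=\delta+\epsilon^2$, if $K\le1/\epsilon$;*
- *(iii) option V with $\nu=\delta+K\epsilon^2$;*
- *(iv) option J with $\nu=\delta+\sqrt\Lambda\,K^{1/3}\epsilon$.*

*Then $\mathbb E\|\nabla\Phi(\hat x)\|^2=O(\epsilon^2)$. The algorithm uses $O(1/(K\epsilon^4))$ rounds and $O(\nu/\epsilon^2)$ inner exchanges. Its bit cost is*

$$
O\Big(K\,\frac{\nu d_0+d_1+d_2}{\epsilon^2}\,\log\frac1\epsilon\Big).
$$

**Remark 3.** Running the algorithm with a small constant multiple of $\epsilon$ makes it $\epsilon$-accurate, with the same orders of cost.

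Fix a sufficiently large constant $A=A(\mu)$. Let $\mathcal B(d_0)$ be the least worst-case bit cost of an $\epsilon$-accurate algorithm with $\lfloor A/(K\epsilon^4)\rfloor$ rounds. Define the *inner cost of linear speedup* by

$$
\mathcal I=\limsup_{d_0\to\infty}\frac{\mathcal B(d_0)}{Kd_0}.
$$

Theorem 1 with $S\ge K/A$ and Theorem 2 together give the following.

**Corollary 2.** *Let $\epsilon$ be small, $2\le K\le\epsilon^{-2}$ and $d_1\ge C'\epsilon^{-2}\log(1/\epsilon)$, where $C'=C'(A)$ is large enough. For a common inner function,*

$$
\mathcal I=0\ \text{ if }K\le1/\epsilon,\qquad \mathcal I=\tilde\Theta\big(Q(K)\big)\ \text{ if }K\ge C'/\epsilon .
$$

*For dissimilarity $\delta\ge C'\epsilon^2$,*

$$
\mathcal I=\tilde\Theta(\delta/\epsilon^2)\ \text{ if }K\le1/\epsilon,\qquad \mathcal I=\tilde\Theta\big(\delta/\epsilon^2+Q(K)\big)\ \text{ if }K\ge C'/\epsilon .
$$

*The upper and lower bounds differ by a factor $O(\sqrt\Lambda\log(1/\epsilon))$.*

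**Remark 4.** In the nonzero regimes and in the dimensions of Theorem 1, the *total* bit cost is optimal up to logarithms once $\nu d_0\ge d_1+d_2$, for the smallest applicable $\nu$. When $d_0\approx d_1$, as in compositional AUROC maximization, the model traffic of Algorithm 1 is already of at least the same order as its inner traffic.

## 6 Conclusion

With a common inner function, linear speedup requires inner-level communication precisely when $K$ exceeds a threshold of order $1/\epsilon$. We found the optimal amount above that threshold, and the additional cost of heterogeneity, up to logarithmic factors. Our results concern oracle access to both levels and a fixed condition number. They count samples and bits, and do not address network latency.

## Appendix A. Proof of Theorem 1

In this appendix, $C$ denotes an absolute constant that may change between occurrences. We use three standard facts.

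- **(F1)** If $N\le d$, then $\Pr(\|\Theta\|>2+t)\le e^{-dt^2/2}$ for $t\ge0$ [17].
- **(F2)** For a fixed $x_i$, $\Pr(z_i>0)\le e^{-q/8}$. This is the spherical cap bound [18].
- **(F3)** An isotropic Gaussian vector in $\mathbb R^d$ with coordinate variance at least $1/(2d)$ lies in any fixed ball of radius $1/4$ with probability at most $e^{-d/2}$.

For (F3), the most likely ball is centered at the mean. Chernoff's bound then gives $\Pr(\chi_d^2\le d/8)\le(e^{7/8}/8)^{d/2}\le e^{-d/2}$.

Call the instance *regular* if $\|\Theta\|\le3$ and, in case (b), also $\|Z\|\le3$.

### A.1 Geometry of the instance

**Lemma 1.** *The weights $w^\ell_j$ are nonnegative and sum to at most one. They have the following properties.*

1. *If $\gamma_{j\ell}=1$, then all weights with index above $j$ vanish. If also blocks $\ell,2\ell,\dots,(j-1)\ell$ are finished, then $w_j^\ell=1$.*
2. *Along every unit-speed line, $\sum_j|\dot w^\ell_j|\le C/\ell$ and $\sum_j|\ddot w_j^\ell|\le C/\ell^2$.*

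*Proof.* Only the second property needs an argument. Away from $x_i=0$, we have $z_i\le\|x_i\|$, $\|\nabla z_i\|\le3$ and $\|\nabla^2z_i\|\le1/\|x_i\|$. Hence $\|\nabla\gamma_i\|\le C/\ell_i$ and $\|\nabla^2\gamma_i\|\le C/\ell_i^2$.

The blocks use disjoint coordinates and $\ell_{j\ell}\ge\ell$. Therefore

$$
\sum_j\dot\gamma_{j\ell}^2\le C/\ell^2,\qquad \sum_j|\ddot\gamma_{j\ell}|\le C/\ell^2 .
$$

Drop the superscript $\ell$. Both derivatives of $w_j$ vanish unless $E_{j-1}<1$, and on this initial range of indices $E_j\le2$. On that range, the sequences $E_j,\dot E_j,\ddot E_j$ start from zero. By Cauchy–Schwarz, their total variations in $j$ are at most $2$, $C/\ell$ and $C/\ell^2$.

It follows that $\psi'(E_j)\dot E_j$ and $\psi''(E_j)\dot E_j^2+\psi'(E_j)\ddot E_j$ have total variations at most $C/\ell$ and $C/\ell^2$. These variations are the two sums in the statement. ∎

**Lemma 2.** *We have $\|\omega\|\le3mn$, $\|D\omega\|\le C$ and $\|D^2\omega\|\le C/(mn)$. The gradients and Hessians of $\Pi$ and $\Psi$ are bounded by $C$. Moreover,*

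$$
\|\nabla F\|\le C\sqrt M,\qquad\|\nabla^2F\|\le C,\qquad F(0)-\inf F\le CM .
$$

*Proof.* The map $\sigma$ satisfies the three bounds claimed for $\omega$. Lemma 1 and the product rule transfer them to $\omega$ along lines, and polarization gives the full second-derivative bound.

The function $\sqrt{1+\|\cdot\|^2}$ has first and second derivatives bounded by one. Its argument in $\Pi$ has first and second derivatives bounded by $C/m$ and $C/m^2$. This gives the claim for $\Pi$.

Each $\Gamma_i\arctan\langle v_i,x_i\rangle$ is bounded by $C$, together with its first two derivatives. By Lemma 1, so is $\Psi$.

Finally, the $V_i$ act on disjoint blocks and have bounded gradients and Hessians. They satisfy $V_i(0)=0$ and $V_i\ge-10\ell_i$. Together with $\sum_i\ell_i\le3M$, $\Pi\ge0$ and $\Pi(0)\le2m$, this proves the bounds on $F$. ∎

**Lemma 3.** *There are absolute constants $\tau,c_0>0$ such that, on a regular instance, $\|\nabla(F\circ G)(x,s)\|\ge c_0$ whenever some block of $x$ is unfinished.*

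*Proof.* Let $i$ be the first unfinished block. Write $\bar x_i=x_i/\|x_i\|$ and $\rho'=\rho'(\|x_i\|)\in[0,1]$. At $x_i=0$, every coefficient of $\bar x_i$ below vanishes.

*Case 1: $z_i\ge2$.* Then $\varphi_i'(z_i)=1$, so $\nabla V_i=(2+\rho')\bar x_i-4v_i$ has norm at least one. By Lemma 2, the terms $\tau\Pi$ and $\tau^2\Psi\circ G$ contribute at most $C\tau$ to the gradient.

*Case 2: $z_i<2$ and $\Gamma_i\ge1$.* Here $w_i^1=1$, and both $\gamma_i$ and $\psi(z_i-2)$ are locally constant. So $x_i$ enters locally only through $V_i$ and the $i$-th arctangent. Thus

$$
-\nabla_{x_i}(F\circ G)=(2\alpha+t)v_i-(\alpha+\rho')\bar x_i,
\qquad \alpha=2\varphi_i'(z_i)\ge0,\quad t=\frac{\tau^2\Gamma_i}{1+\langle v_i,x_i\rangle^2}.
$$

If $\|x_i\|\le4$, then $\rho'=0$, and the component along $v_i$ is at least $t\ge\tau^2/17$.

If $\|x_i\|>4$, then $\langle v_i,\bar x_i\rangle<3/4$. Hence $\|Xv_i-Y\bar x_i\|^2\ge(X^2+Y^2)/4$ for all $X,Y\ge0$, and the gradient has norm at least $\max\{t,\rho'\}/2$. This is at least $\tau^2/52$, because $t\ge\tau^2/26$ for $\|x_i\|\le5$ and $\rho'=1$ otherwise.

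*Case 3: $z_i<2$ and $\Gamma_i<1$.* Then $z_{i'},z_{i''}<3$. Let $j$ and $r$ be the stage and room of $i$. Lemma 1 gives $w_j^m=w_r^{mn}=1$, so the last component of $G$ is $u=\Theta_r\sigma(s)/m$.

If $\|s/m-e_{[j]}\|\le1/24$, then $\sigma(s)=s$ and $\|u-\theta_j\|\le1/8$. This would force $\Gamma_i\ge1$. Hence $\|s/m-e_{[j]}\|>1/24$, and so $\|\nabla_s\Pi\|\ge1/25$. The gradient in $s$ has norm at least $\tau/25-C\tau^2$.

A sufficiently small $\tau$ gives a positive absolute bound in all three cases. ∎

### A.2 Scaling and parameters

Let $c_1$ be a small absolute constant. Set $a=4\epsilon/(c_0c_1^3)$ and $p=a^2$. We may assume $\epsilon\le a\le1/4$.

In case (a), take

$$
m=\big\lceil\max\{16Ta^2,(16Ta)^{1/3}\}\big\rceil,\qquad
n=\Big\lceil\frac1{am^2}\Big\rceil,\qquad
R=\Big\lfloor\frac1{a^2mn}\Big\rfloor .
$$

For a large enough constant, the hypothesis $S\ge C/\epsilon$ gives $32Ta^3\le1$. Then $m\le1/a$ and $mn\le m+1/(am)\le2/a$, so $R\ge1$. Also

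$$
\frac{4T}R\le8Ta^2mn\le m\Big(8Ta^2+\frac{8Ta}{m^2}\Big)\le m^2 .
\tag{A.1}
$$

In case (b), take $m=\lceil1/\delta\rceil$, $n=\lfloor1/(a^2m)\rfloor$ and $R=1$. The hypothesis on $\delta$ gives $m\le3/\delta\le a^{-2}$, so $n\ge1$.

In both cases, $m^2n\ge1/a$ and $1/(2a^2)\le M\le1/a^2$. Since $N=M/m$ and $T\ge\epsilon^{-2}$,

$$
N=\Omega(Q(S))\ \text{ in case (a)},\qquad N=\Omega(\delta/\epsilon^2)\ \text{ in case (b)}.
\tag{A.2}
$$

Set $q=\lceil8\log(300KTM)\rceil$ and $d=d_0-Mq-n$. The dimension hypothesis ensures that $d_1\ge Mq+n$ and

$$
d\ge\max\{d_0/2,\ N,\ 4\log(400KNT)\}.
$$

The functions ignore any remaining model coordinates. The oracles given to the algorithm are

$$
g_k(X;\xi)=c_1a\,G(X/a;\Xi),\qquad
f_k(h,y;\zeta)=c_1^3a^2F\Big(\frac h{c_1a};\zeta\Big)-\frac\mu2\|y\|^2 .
$$

On a regular instance, Lemma 2 and (F1) give the following bounds.

- The Hessian of $f_k$ in $h$ has norm at most $Cc_1$.
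- $\mathbb E\|\nabla_gf_k(h,y;\zeta)\|^2\le Cc_1^4a^2(M+1/p)\le Cc_1^4$.
- $\mathbb E\|\nabla g_k(X;\xi)\|^2\le Cc_1^2$, and $\nabla g_k$ has Lipschitz constant at most $Cc_1/(am^2n)\le Cc_1$.
- In case (a), the instance is homogeneous, and the value variance is at most $9(c_1amn)^2\le36c_1^2$.
- In case (b), the inner oracles are exact, and the dissimilarity is at most $Cc_1/m\le Cc_1\delta$.
- The initial gap is at most $Cc_1^3$. Also $g_k(0)=0$ and $\nabla_yf_k(0,0)=0$.

Thus Assumptions 1–5 hold when $c_1$ is small. By Lemma 3, $\|\nabla\Phi\|\ge4\epsilon$ wherever a block is unfinished. From now on we describe queries in the unscaled coordinates.

### A.3 Blocks are discovered one at a time

An outer query *hits* key $j$ if its $u$-component satisfies $\|u-\theta_j\|<1/4$.

We define a *censored run* on the same probability space as the true run. Let $L_t$ be the number of blocks *released* before round $t$, with $L_1=0$. In round $t$, the censored oracles use (4.1) and (4.2) with $z_i$ replaced by the constant $0$ for every $i>L_t$.

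While $L_t<M$, round $t$ *belongs to* the stage and room of block $L_t+1$. That block is released at the end of the round if some worker hits its key with $\zeta=1$.

By Lemma 1, the censored weights vanish for blocks after $L_t+1$ and for later rooms. Also $\Gamma_{L_t+1}$ reduces to $\chi(u-\theta_{j(L_t+1)})$. This has two consequences.

- The censored run does not depend on $v_i$ before the replies that release block $i$.
- It does not depend on the room-$r$ columns of $\Theta$ or $\Xi$ before room $r$ begins.

Let $\mathcal H$ be the event that, in the censored run, $z_i\le0$ for all $i>L_t$ at every query of every round $t$. We count the output as a query of round $T+1$.

**Lemma 4.** *We have $\Pr(\mathcal H)\ge0.99$. On $\mathcal H$, the true and censored runs coincide.*

*Proof.* The event $\{L_t<i\}$, and the round-$t$ queries on that event, are determined without $v_i$. By (F2), the failure probability is at most $(2KT+1)Me^{-q/8}\le0.01$.

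Every function of $z_i$ in the construction is constant for $z_i\le1$. On $\mathcal H$, censoring therefore changes neither values nor derivatives at the queries. Induction over rounds shows that the runs agree. ∎

### A.4 A worker must receive each key that it hits

Call a room *short* if at most $4T/R$ rounds belong to it. Let $H_{k,r}$ be the number of distinct keys of room $r$ that worker $k$ hits during that room.

**Lemma 5.** *Outside an event of probability at most $0.01$, the following holds on $\mathcal H$. For every worker $k$ and every short room $r$, the worker receives at least $dH_{k,r}/4$ bits during that room.*

*Proof.* Fix $k$ and $r$. Condition on the shared randomness, all $v_i$, all coins $\zeta$, and the columns of $\Theta$ and of every $\Xi$ that belong to earlier rooms. These data determine the censored run up to the start of room $r$, including its starting time. They are independent of the room-$r$ columns. If the room never starts, there is nothing to prove.

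Condition further on the room-$r$ columns of worker $k$'s matrices $\Theta/m+\Xi$ in the next $\lfloor4T/R\rfloor$ rounds, or until round $T$ if that comes first. The entries of $\Theta_r$ remain independent Gaussians with a common variance. Their inverse variance is at most

$$
d\Big(1+\frac{4T}{Rm^2}\Big)\le2d\ \text{ in case (a)},\qquad d\,(1+\lambda_k^{-2})\le2d\ \text{ in case (b)},
$$

where the first bound uses (A.1). So (F3) applies to each key of the room.

For a binary string $\pi$, define a *replay* of worker $k$ over these rounds. It starts from the worker's state at the beginning of the room and reads its incoming messages from $\pi$. If $\pi$ is malformed, it stops. Its queries are answered by the uncensored formulas, with all terms belonging to later rooms deleted from $\omega$ and $\Psi$.

On $\mathcal H$, the deleted terms vanish near each actual query made during room $r$, because the last block of the room is unreleased. For a short room, the replay with the actual incoming string therefore reproduces all of the worker's queries in that room.

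In a replay, each inner reply is determined by the query and the conditioning. An outer reply depends on a key of room $r$ only if the query hits that key. We claim that, for fixed $\pi$ and $H\ge1$,

$$
\Pr(\text{the replay hits at least $H$ keys of room $r$})\le(nTe^{-d/2})^H .
\tag{A.3}
$$

To see this, list the first $H$ distinct keys hit, each with the round of its first hit, in lexicographic order as $(t_1,j_1),\dots,(t_H,j_H)$. There are at most $(nT)^H$ possible lists. Fix one.

When this list occurs, the query in round $t_l$ equals that of a modified replay. In the modified replay, $\chi(u-\theta_j)$ is set to zero for every key of the room other than $j_1,\dots,j_{l-1}$. The modified query is a function of $\theta_{j_1},\dots,\theta_{j_{l-1}}$ alone. Applying (F3) successively bounds the probability of the list by $e^{-dH/2}$. This proves (A.3).

There are at most $2^{dH/4+1}$ strings shorter than $dH/4$. So the failure probability for the pair $(k,r)$ is at most

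$$
\sum_{H\ge1}2\big(nT\,2^{d/4}e^{-d/2}\big)^H\le4nTe^{-d/4}.
$$

A union bound over $k$ and $r$ gives $4KNTe^{-d/4}\le0.01$. ∎

### A.5 Many workers must hit many keys

A *trial* of stage $j$ is a query that is made during that stage and hits its key. Each query is chosen before its coin is drawn, so each trial has $\zeta=1$ with conditional probability $p$. Releasing a whole stage requires at least $m$ such successes.

Call a stage *lucky* if it is fully released with at most $m/(100p)$ trials. The first $\lfloor m/(100p)\rfloor$ trials yield at most $m/100$ successes in expectation. By Markov's inequality, a stage is lucky with probability at most $0.01$. A second application shows that more than $N/4$ stages are lucky with probability at most $0.04$.

By (F1), the instance is regular with probability at least $0.99$. On every regular instance, $\epsilon$-accuracy gives $\Pr(\|\nabla\Phi(\hat x)\|\ge4\epsilon)\le1/16$. Hence, with probability at least $1/2$, all of the following hold:

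- the instance is regular and $\|\nabla\Phi(\hat x)\|<4\epsilon$;
- $\mathcal H$ occurs, and so does the conclusion of Lemma 5;
- at most $N/4$ stages are lucky.

On this event every block of the output is finished. By $\mathcal H$, every block has been released.

At most $R/4$ rooms are not short, and at most $N/4$ stages last more than $4T/N$ rounds. So at least $N/4$ stages lie in a short room, last at most $4T/N$ rounds, and are not lucky. A worker makes at most one trial per round. In each of these stages, the number of distinct workers that hit the key is therefore at least

$$
\frac{m/(100p)}{4T/N}=\frac M{400pT}.
$$

Different rooms occupy disjoint rounds. By Lemma 5, the total number of bits is at least

$$
\frac d4\cdot\frac N4\cdot\frac M{400pT}\ \ge\ \frac{dN}{12800\,a^4T}\ =\ \Omega(d_0NS).
$$

Averaging over the random instance yields a fixed regular instance with bit cost $\Omega(d_0NS)$. Both parts of Theorem 1 now follow from (A.2). ∎

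## Appendix B. Proof of Theorem 2

Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\lesssim$ hides constants that depend only on $\mu$.

By Assumption 2, $\|\nabla g_k\|\le1$ and $\|\nabla_gf_k\|\le1$. Strong concavity makes the maximizer $y^*(x)$ a $(1/\mu)$-Lipschitz function, with $\|y^*(0)\|\le2/\mu$. Danskin's theorem gives

$$
\nabla\Phi(x)=\nabla g(x)^\top\nabla_gf(g(x),y^*(x)),
$$

so $\Phi$ is $(2+1/\mu)$-smooth.

In configurations (ii)–(iv), let $t^\circ\le t$ be the time of the latest exchange, and put $l=t-t^\circ$. Then $l\le P-1<1/\nu$, and in particular $\delta l\le1$. At exchange times, $r_{k,t}$ means its value after Step 1.

### B.1 Estimation errors

**Lemma 6.** *In all four configurations, $|r_{k,t}-g(x_t)|_2\lesssim\epsilon$ for every $k$ and $t<I$.*

*Proof.* Let $e_{k,t}=h_{k,t}-g_k(x_t)$, and let $\bar e_t$ be its average over $k$. Given the past and $\Delta_t$, the mean of $D_{k,t}$ is $g_k(x_{t+1})-g_k(x_t)$. Hence

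$$
e_{k,t+1}=(1-\epsilon)e_{k,t}+n_{k,t}.
$$

The noises $n_{k,t}$ are conditionally centered and independent across workers. Their second moments are at most $2\epsilon^2/b\le2K\epsilon^4$. Since $|e_{k,0}|_2\le\epsilon$, orthogonality of martingale increments gives

$$
\begin{aligned}
|e_{k,t}|_2^2&\le\epsilon^2+2K\epsilon^3,\qquad |\bar e_t|_2^2\le\epsilon^2+2\epsilon^3,\\
|e_{k,t}-e_{k,t^\circ}|_2^2&\le\epsilon^2+4K\epsilon^3\min\{1,\epsilon l\}.
\end{aligned}
\tag{B.1}
$$

The last inequality uses $1-(1-\epsilon)^l\le\min\{1,\epsilon l\}$ and $\sum_{j<l}(1-\epsilon)^{2j}\le\min\{l,1/\epsilon\}$.

The first bound in (B.1) settles configuration (i). In the other configurations, the second bound gives $|r^\circ-g(x_{t^\circ})|_2\lesssim\epsilon$. Between $t^\circ$ and $t$, the function $g_k-g$ changes by at most $\delta l\epsilon\le\epsilon$. It therefore suffices to prove $|W|_2\lesssim\epsilon$, where

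$$
W=(r_{k,t}-r^\circ)-\big(g_k(x_t)-g_k(x_{t^\circ})\big).
$$

Under option V, $W=e_{k,t}-e_{k,t^\circ}$. The last bound in (B.1) suffices, because $K\epsilon\le1$ in (ii) and $K\epsilon^2l\le1$ in (iii).

For option J, we use the inequality of [19] for Schatten norms of order $\kappa\ge2$:

$$
\tfrac12\big(\|X+Y\|_\kappa^2+\|X-Y\|_\kappa^2\big)\le\|X\|_\kappa^2+(\kappa-1)\|Y\|_\kappa^2 .
$$

If $X$ is fixed and $\mathbb EY=0$, Jensen's inequality gives $\mathbb E\|X-Y\|_\kappa^2\ge\|X\|_\kappa^2$. Hence

$$
\mathbb E\|X+Y\|_\kappa^2\le\|X\|_\kappa^2+2\kappa\,\mathbb E\|Y\|_\kappa^2 .
$$

Take $\kappa=2\Lambda$, so that $\|Y\|\le\|Y\|_\kappa\le e\|Y\|$ for matrices with $d_1$ columns. By induction, martingale differences $Y_j$ of this size satisfy

$$
\mathbb E\Big\|\sum_jY_j\Big\|^2\lesssim\Lambda\sum_j\mathbb E\|Y_j\|^2 .
\tag{B.2}
$$

Now unroll the recursion for $A_{k,t}-\nabla g_k(x_t)$. The movement of $x_t$ contributes a matrix of norm at most $\epsilon/\beta$. The remainder is a weighted sum of single-sample errors, which are martingale differences with second moments at most $4$. The weights are deterministic, and their squares sum to at most $\epsilon^2+\beta/b$. By (B.2),

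$$
|A_{k,t}-\nabla g_k(x_t)|_2\lesssim\frac\epsilon\beta+\sqrt{\Lambda(\epsilon^2+\beta K\epsilon^2)}\lesssim\sqrt\Lambda\,K^{1/3}\epsilon .
$$

Each step has length at most $\epsilon$ and Taylor remainder at most $\epsilon^2/2$. Thus $|W|_2\lesssim l\sqrt\Lambda K^{1/3}\epsilon^2\le\epsilon$. ∎

**Lemma 7.** *For every $t<I$, $|y_t-y^*(x_t)|_2\lesssim\epsilon$ and $|q_t-\nabla\Phi(x_t)|_2\lesssim\epsilon$.*

*Proof.* The map $y\mapsto y+\nabla_yf(g(x_t),y)$ is a $(1-\mu)$-contraction with fixed point $y^*(x_t)$. The actual update differs from it by three errors: the inner error of Lemma 6, sampling noise of size at most $(Kb)^{-1/2}\le\epsilon$, and rounding. The fixed point moves by at most $\epsilon/\mu$ per step. Therefore

$$
|y_{t+1}-y^*(x_{t+1})|_2\le(1-\mu)\,|y_t-y^*(x_t)|_2+O(\epsilon).
$$

The same recursion holds during initialization, and $(1-\mu)^I\cdot2/\mu\lesssim\epsilon$. This proves the first claim.

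For the second claim, put

$$
J_k=\nabla g_k(x_t),\qquad a_k=\nabla_gf_k(r_{k,t},y_t),\qquad a_k^\circ=\nabla_gf_k(r^\circ,y^\circ),
$$

and let bars denote averages over $k$. Conditionally on everything before Step 2, the mean of $q_t$ before rounding is

$$
\bar J^\top\bar a+\bar J^\top(s^\circ-\bar a^\circ)+\frac1K\sum_k(J_k-\bar J)^\top(a_k-a_k^\circ).
$$

We bound the three terms in the norm $|\cdot|_2$.

- The first is within $O(\epsilon)$ of $\nabla\Phi(x_t)$, by Lemma 6 and the first claim.
- The second is at most $(Kb)^{-1/2}+\epsilon\le2\epsilon$.
- For the third, Lemma 6 and the first claim at times $t$ and $t^\circ$ give $|a_k-a_k^\circ|_2\lesssim\epsilon(1+l)$. So this term is $O(\delta\epsilon(1+l))=O(\epsilon)$.

In the silent version all $J_k$ agree, and only the first term is present.

It remains to bound the sampling noise. Write

$$
\hat J_k^\top p_{k,t}-J_k^\top\mathbb Ep_{k,t}=(\hat J_k-J_k)^\top p_{k,t}+J_k^\top(p_{k,t}-\mathbb Ep_{k,t}),
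$$

where the expectations are conditional. The batches are independent, so this vector has conditional second moment $O((1+\|s^\circ\|^2)/b)$. Here $s^\circ=0$ in the silent version, and $|s^\circ|_2\lesssim1$ otherwise. Averaging over the independent workers gives variance $O(1/(Kb))=O(\epsilon^2)$. Rounding adds an error of at most $\epsilon$. ∎

### B.2 Accuracy and cost

Let $\eta_t=\|q_t-\nabla\Phi(x_t)\|$. Smoothness gives

$$
\Phi(x_{t+1})\le\Phi(x_t)-\epsilon\|q_t\|+\epsilon\eta_t+O(\epsilon^2).
$$

Summing over $t$ and using Assumption 4, we obtain on every sample path

$$
\frac1I\sum_t\|q_t\|\le O(\epsilon)+\frac1I\sum_t\eta_t .
$$

Each of the $I/2$ smallest values of $\|q_t\|$ is at most twice this average. The mean of $\eta_t^2$ over those indices is at most twice its mean over all indices. Hence, by Lemma 7,

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\lesssim\epsilon^2+\frac1I\sum_t\mathbb E\eta_t^2\lesssim\epsilon^2 .
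$$

The algorithm uses $O(Ib+\epsilon^{-2})=O(1/(K\epsilon^4))$ rounds, because $K\le\epsilon^{-2}$. It averages vectors of dimension $d_1$ or $d_2$ a total of $O(I)$ times. In (ii)–(iv), it makes at most $I\nu+2=O(\nu/\epsilon^2)$ inner exchanges, including initialization. Each averages at most two vectors of dimension $d_0$.

Finally we count bits. Since $\|x_t\|\le\epsilon I$, Assumption 4 and the bounds above show that every input to $\mathrm{Avg}$ has expected norm $O(1/\epsilon)$. Every transmitted integer vector $v\in\mathbb Z^D$ therefore has $\mathbb E\|v\|=O(K\sqrt D/\epsilon^2)$.

A self-delimiting integer code writes $v$ in $O(\sum_j\log(2+|v_j|))$ bits. By Jensen's inequality, its expected length is $O(D\log(1/\epsilon))$, and the header adds $O(\log(1/\epsilon))$ bits. Each call to $\mathrm{Avg}$ sends $2(K-1)$ messages, which gives the stated bit cost. ∎
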